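# Bandwidth limits for explicit and for backward stable linearizations of matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block tridiagonal Fiedler-like linearizations of an $n\times n$ matrix polynomial of degree $m\ge2$ can be chosen with lower and upper bandwidths $p=q=n$. We ask how far other linearizations, of arbitrary size, can improve on this.

First, we show that a linearization formula which is holomorphic in the coefficients and valid for all polynomials of degree at most $m$ has $p\ge n$ and $q\ge n$. Thus Fiedler-like pencils are optimal among such formulas. For formulas valid for all realizations of order $r\ge1$ of rational matrices, the optimal value is $n+r-1$.

Second, we let the pencil depend on a regular polynomial in any way. We require only that eigenvectors be recovered by a linear map that is backward stable on the unit disc, with a constant depending only on $m$ and $n$. We show that this is possible whenever $p+q\ge n$, and impossible if $p+q<\gamma_m n$, where $\gamma_m=(m+2-\sqrt{m^2+8})/2>1-2/m$. For $m\ge 2n-2$ it is possible if and only if $p+q\ge n$. We also prove lower bounds linear in $n$ for the treewidth and the hierarchical off-diagonal ranks of such stable linearizations.

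**Key words.** Matrix polynomial, rational matrix, Fiedler pencil, linearization, bandwidth, eigenvector recovery, backward error.

**AMS subject classifications.** 65F15, 15A22, 15A18, 65F50.

## 1. Introduction

Polynomial and rational eigenvalue problems are usually solved by passing to a larger linear problem. Let
$$P(\lambda)=\sum_{j=0}^m\lambda^jA_j,\qquad A_j\in\mathbb C^{n\times n},\quad m\ge2 .$$
An $N\times N$ pencil $L(\lambda)$ is a *linearization* of $P(\lambda)$ if $U(\lambda)L(\lambda)V(\lambda)=\operatorname{diag}(I_{N-n},P(\lambda))$ for some unimodular $U(\lambda)$ and $V(\lambda)$. We allow every size $N\ge n$. The pencil is *$(p,q)$-banded* if $L_{ij}=0$ whenever $i-j>p$ or $j-i>q$. Bandwidths always refer to scalar entries.

Fiedler's factorization of the companion matrix [9] has led to many families of linearizations [1, 3, 8]; see [15] for another approach. Das and Pillai [4] unified the Fiedler-like families as extended generalized Fiedler pencils (EGFPs). With numerical computation in mind, they gave criteria for an EGFP to be block tridiagonal or block penta-diagonal. They also extended EGFPs to rational matrices and derived linear rules for the recovery of eigenvectors. A basic narrow member of the family is the pencil of [1], which for $m=5$ is
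$$T(\lambda)=\begin{bmatrix}\lambda A_5+A_4&-I_n&&&\\-I_n&0&\lambda I_n&&\\&\lambda I_n&\lambda A_3+A_2&-I_n&\\&&-I_n&0&\lambda I_n\\&&&\lambda I_n&\lambda A_1+A_0\end{bmatrix}.\tag{1.1}$$
It is $(n,n)$-banded.

The criteria in [4] apply within one family. They leave open whether another construction, perhaps much larger, can have a narrower band. Some restriction is needed here, since the Weierstrass form gives every regular $P(\lambda)$ a bidiagonal linearization. Two properties make (1.1) useful: it is given by a formula, and its approximate eigenvectors yield approximate eigenvectors of $P(\lambda)$. We study the bandwidth forced by each property separately. Our main results are as follows.

1. **Formulas.** A holomorphic formula valid for all polynomials of degree at most $m$, or only for the symmetric ones, has $p\ge n$ and $q\ge n$, whatever its size (Corollary 3.3). So (1.1) is optimal. Its bordered version is likewise optimal among formulas valid for all realizations of rational matrices (Corollary 3.4).

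2. **Backward stability.** For every prescribed stability constant (Definition 2.1), there is a regular $P(\lambda)$ all of whose stable linearizations, of every size, have $p+q\ge\gamma_mn$. If $m\ge2n-2$, they have $p+q\ge n$. Their treewidth and hierarchical off-diagonal ranks also grow linearly with $n$ (Theorem 4.4).

3. **Sharpness.** If $p+q=n$, every regular $P(\lambda)$ has a $(p,q)$-banded linearization that is stable in the same sense, with a constant depending only on $m$ and $n$ (Theorem 5.3). This is half the total bandwidth of (1.1).

Earlier lower bounds for companion matrices and pencils count nonzero entries for scalar polynomials [6, 14]. Obstructions to unitary band reduction [11] count parameters, and this gives nothing when the size is free. We know of no earlier bandwidth bound covering linearizations of arbitrary size.

We borrow several ideas. The inverse of a band matrix has off-diagonal blocks of low rank [2, 10]. Nonvanishing minors force connectivity of a graph, as in Valiant's work on linear circuits [19]. Our construction removes one eigenvalue at a time, as in the classical Blaschke–Potapov factorization. The main new tool is Proposition 4.2. It shows that backward stability alone determines the leading part of $L(\lambda)^{-1}$ near a suitable cluster of eigenvalues.

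Section 2 contains preliminaries, and Section 3 treats formulas. The lower bounds for stable linearizations are proved in Section 4 and the construction is given in Section 5. Two technical lemmas are proved in the appendices.

**Notation.** We use the Euclidean and spectral norms, and $\sigma_{\min}$ is the least singular value. The norm $\|P\|$ of a scalar or matrix polynomial is the largest norm of a coefficient. The normal rank, that is, the rank over the field of rational functions, is written $\operatorname{nrank}$. The submatrix with rows in $J$ and columns in $I$ is $L[J,I]$, and $\Pi_I$ is the coordinate projection onto the index set $I$. Symmetric means $A^T=A$.

## 2. Preliminaries

### 2.1. Backward stable linearizations

For $x\ne0$ put
$$\eta_P(\lambda,x):=\frac{\|P(\lambda)x\|}{\|P\|\,\|x\|}.$$
For $|\lambda|\le1$, this is within a factor $m+1$ of the normwise backward error of the pair $(\lambda,x)$ [18]. As in [13], we assess a linearization by comparing $\eta_P$ with $\eta_L$. See [16] for recent work on such comparisons.

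**Definition 2.1.** Let $P(\lambda)$ be regular and let $K\ge1$. An $N\times N$ linearization $L(\lambda)$ of $P(\lambda)$ is *$K$-stable* if there is a constant *recovery matrix* $\Gamma\in\mathbb C^{n\times N}$ such that, for all $|\lambda|\le1$ and $z\neq0$,
$$\eta_L(\lambda,z)\le1/K\quad\Longrightarrow\quad\Gamma z\ne0\ \text{ and }\ \eta_P(\lambda,\Gamma z)\le K\eta_L(\lambda,z).$$

The size $N$, the pencil and $\Gamma$ may depend on $P(\lambda)$ in any way. No bound is imposed on the unimodular transformations or on the conditioning of $\Gamma$.

**Lemma 2.2.** Let $P(\lambda)$ be regular with $\|P\|=1$. Suppose that, after permutations of rows and columns, a pencil $L(\lambda)$ has the form
$$\begin{bmatrix}D&X\\Y&Z\end{bmatrix},\qquad\det D\equiv\pm1,\qquad P=U(Z-YD^{-1}X),$$
where $U$ is unimodular. If $N$, $\|L\|$, $\|U\|$ and $\deg U$ are at most $c$, then $L(\lambda)$ is a $K$-stable linearization of $P(\lambda)$ with $K$ depending only on $c$. The recovery matrix selects $n$ coordinates.

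*Proof.* Block elimination with the unimodular pivot $D$ shows that $L$ is a linearization. Write $z=(w,x)$ and $L(\lambda)z=(e,f)$. Then
$$w=D^{-1}(e-Xx),\qquad Px=U(f-YD^{-1}e).$$
Since $D^{-1}=\pm\operatorname{adj}D$, there is $c_1\ge1$ depending only on $c$ such that, for $|\lambda|\le1$,
$$\|z\|\le c_1(\|x\|+\|L(\lambda)z\|),\qquad\|P(\lambda)x\|\le c_1\|L(\lambda)z\|.$$
If $\eta_L(\lambda,z)\le1/(2cc_1)$, then $\|z\|\le2c_1\|x\|$. Hence $\eta_P(\lambda,x)\le2cc_1^2\,\eta_L(\lambda,z)$, and we may take $K=2cc_1^2$. ∎

**Example 2.3.** Define $T(\lambda)$ for odd $m$ by the pattern in (1.1). For even $m$, use the pattern for $m+1$ with $A_{m+1}=0$. Eliminating the first two block rows and columns adds $\lambda^2$ times the first diagonal block to the third. Repeating this step, we find that the submatrix preceding the last diagonal block has determinant $\pm1$ and Schur complement $P(\lambda)$.

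Thus $T(\lambda)$ is an $(n,n)$-banded linearization of every $P(\lambda)$, and it is symmetric when $P(\lambda)$ is. By Lemma 2.2 it is $K(m,n)$-stable when $P(\lambda)$ is regular and $\|P\|=1$. ∎

### 2.2. Cuts

We call the rows and columns of an $N\times N$ pencil its $2N$ *lines*.

**Definition 2.4.** A *cut* is a set of lines, given by a set $I$ of columns and a set $J$ of rows. Its *rank* is
$$\rho_L(I,J):=\operatorname{nrank}L[J,I^c]+\operatorname{nrank}L[J^c,I].$$
A *cluster tree* is a rooted binary tree whose leaves are the lines. Each node defines the cut formed by the leaves below it. The *graph* of $L$ is the bipartite graph joining row $i$ to column $j$ when $L_{ij}\not\equiv0$.

A cut and its complement have the same rank. Part (a) of the next lemma is a form of the nullity theorem [10].

**Lemma 2.5.**

(a) If $L(\lambda)$ is nonsingular at the point $\lambda$, then
$$\operatorname{rank}\big(\Pi_IL(\lambda)^{-1}\Pi_{J^c}\big)+\operatorname{rank}\big(\Pi_{I^c}L(\lambda)^{-1}\Pi_J\big)\le\rho_L(I,J).$$

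(b) If $L$ is $(p,q)$-banded and $p+q\ge1$, then its lines can be ordered so that every initial segment has rank at most $p+q$.

*Proof.* (a) The left side is the rank of
$$\Pi_IL^{-1}-L^{-1}\Pi_J=L^{-1}(L\Pi_I-\Pi_JL)L^{-1}.$$
The only nonzero blocks of the middle factor are $L[J^c,I]$ and $-L[J,I^c]$.

(b) By transposition we may assume $q\ge1$. Use the order column 1, row 1, column 2, row 2, and so on. An initial segment has $I=\{1,\dots,k\}$ and $J=\{1,\dots,l\}$ with $l\in\{k-1,k\}$. The two blocks have at most $l+q-k$ and $k-l+p$ nonzero columns, respectively. ∎

## 3. Bandwidth of linearization formulas

**Definition 3.1.** Let $\mathcal P$ be a finite-dimensional affine space of $n\times n$ matrix polynomials. A *linearization formula* on $\mathcal P$ near $P_0$ is a holomorphic map $P\mapsto L_P$, from a neighborhood of $P_0$ in $\mathcal P$ to the pencils of some fixed size, such that each $L_P$ is a linearization of $P$. It is $(p,q)$-banded if each $L_P$ is.

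This includes the companion linearizations of [5]. It also includes EGFPs with constant or trivial matrix assignments near $(\lambda-1)^mI_n$, where all coefficients are nonsingular.

**Theorem 3.2.** Let $P_0(\lambda)$ be a symmetric $n\times n$ matrix polynomial with $P_0(\mu)=0$. Let $H_0,H_1,H_2$ range over the symmetric matrices.

(a) If $P_0$ is regular, every $(p,q)$-banded formula on $\{P_0+H_0\}$ near $P_0$ has $p,q\ge n-1$.

(b) If $(\lambda-\mu)^3$ divides $P_0$, which may be zero, every $(p,q)$-banded formula on
$$\{P_0+H_0+(\lambda-\mu)H_1+(\lambda-\mu)^2H_2\}$$
near $P_0$ has $p,q\ge n$.

*Proof.* The transpose of such a formula is again a formula, so it suffices to bound $p$. Let $\mathcal O$ be the ring of germs of holomorphic functions of $(P,\lambda)$ at the point $o=(P_0,\mu)$. We use the symmetric matrix $Y=P(\lambda)$ as a coordinate in place of $H_0$.

*Step 1: the linear part of the Schur complement.* The matrix $L(o)$ has nullity $n$. Elimination over $\mathcal O$ gives
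$$L=U\operatorname{diag}(S,I_{N-n})V,$$
where $U,V$ are invertible over $\mathcal O$ and $S(o)=0$. Linearizations preserve nullity, so $\operatorname{rank}S=\operatorname{rank}Y$ at every nearby point. In particular, the entries of $S$ lie in the ideal generated by the entries of $Y$. The linear part of $S$ is therefore a linear function $\Phi(Y)$, and taking limits gives $\operatorname{rank}\Phi(Y)\le\operatorname{rank}Y$.

The symmetric determinant is an irreducible homogeneous polynomial, so it is irreducible in $\mathcal O$. The analytic Nullstellensatz gives $\det S=u(\det Y)^k$ for a unit $u$. Choose a nearby regular $P$ with eigenvalue $\mu$: take $P_0$ in (a), and $P_0+\varepsilon(\lambda-\mu)I_n$ in (b). The determinants of $P$ and $L_P$ vanish to the same order at $\mu$, so $k=1$. Hence $\det\Phi(Y)=u(o)\det Y$.

We claim that
$$\Phi(Y)=M_1YM_2\quad\text{with }M_1,M_2\text{ nonsingular}.\tag{3.1}$$
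This is a version of Frobenius' theorem on determinant preservers, and it is clear for $n=1$. For $n\ge2$, the matrix $\Phi(vv^T)$ of quadratic forms in $v$ has rank one. By unique factorization it equals $\alpha(v)\beta(v)^T$, where $\alpha,\beta$ are homogeneous polynomial vectors whose degrees add up to 2. The matrix $\Phi(I_n)=\sum_i\alpha(e_i)\beta(e_i)^T$ is nonsingular. So neither vector is constant, and both are invertible linear maps. The matrices $vv^T$ span the symmetric matrices, which proves (3.1).

*Step 2: $p\ge n-1$.* Choose a left null vector of $L(o)$ whose first nonzero position $s$ is as large as possible, and scale that entry to 1. Rows $s+1,\dots,N$ of $L(o)$ are then independent. Select $N-s$ columns in which they form a nonsingular matrix. These columns have indices at least $s+1-p$.

Solving a nonsingular linear system extends the null vector to $y\in\mathcal O^N$, supported on $s,\dots,N$, such that $y_s=1$ and $y^TL$ vanishes in the selected columns. By the band condition, $y^TL$ also vanishes in the columns before $s-p$.

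Let $g$ be the vector of the remaining entries of $y^TL$. It satisfies $g(o)=0$ and has at most $p+1$ entries. If it has exactly $p+1$, then $s>p$ and one of them is the single entry $\ell:=L_{s,s-p}$ of the pencil.

Write $y^TU=(v^T,w^T)$, so that $y^TLV^{-1}=(v^TS,w^T)$. Then $w(o)=0$, and hence $v(o)\neq0$. Moreover,
$$v^TS=g^TF\tag{3.2}$$
for a matrix $F$ over $\mathcal O$. By (3.1), the $n$ entries of $v^TS$ have independent differentials at $o$. So $g$ has at least $n$ entries, and $p\ge n-1$.

*Step 3: $p\ne n-1$ in case (b).* Suppose that $p=n-1$. Then $F(o)$ is square and nonsingular, and the entries of $g$ have independent differentials. By (3.2), $\ell$ lies in the ideal generated by the entries of $Y$. Thus $\ell=\psi_{P,\lambda}(Y)$ for a holomorphic family of linear functionals $\psi_{P,\lambda}$, and $\psi_o\neq0$.

Choose a symmetric $H$ with $\psi_o(H)\ne0$. Differentiate at $P_0$ in the direction $H_2=H$, keeping $H_0,H_1$ and $\lambda$ fixed. Since $P_0(\lambda)=O((\lambda-\mu)^3)$, the derivative of $\ell$ is
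$$(\lambda-\mu)^2\psi_o(H)+O((\lambda-\mu)^3).$$
But $\ell$ is an entry of a pencil, so this derivative has degree at most one in $\lambda$. This is a contradiction. ∎

**Corollary 3.3.** Suppose that a $(p,q)$-banded formula of any size is defined either

- on all symmetric polynomials of degree at most $m$, where $m\ge2$; or
- on the monic symmetric polynomials of degree $m\ge3$ near some $(\lambda-\mu)^mI_n$.

Then $p\ge n$ and $q\ge n$. The same holds without the word "symmetric". Both bounds are attained by $T(\lambda)$.

*Proof.* Restrict the formula and apply Theorem 3.2(b) with $P_0=0$ or $P_0=(\lambda-\mu)^mI_n$. Example 2.3 gives equality. ∎

### 3.1. Rational matrices

Consider a realization $G(\lambda)=P(\lambda)+C(\lambda E-A)^{-1}B$ of order $r\ge1$, with $E$ nonsingular. Its system matrix is
$$\mathcal S(\lambda)=\begin{bmatrix}P(\lambda)&C\\B&A-\lambda E\end{bmatrix}.$$

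**Corollary 3.4.** Suppose that a $(p,q)$-banded pencil of any size depends holomorphically on $(A_0,\dots,A_m,A,B,C,E)$. Suppose also that it is a linearization of $\mathcal S(\lambda)$ whenever $E$ is nonsingular, whether or not the realization is minimal. Then $p,q\ge n+r-1$, and both bounds can be attained together.

*Proof.* Apply Theorem 3.2(a), in size $n+r$, to $P_0=\operatorname{diag}(\lambda^mI_n,-\lambda I_r)$ and $\mu=0$.

For equality, border $T(\lambda)$ as in [4]: put $C$ in its last block row, $B$ in its last block column, and $A-\lambda E$ in the new corner. Both bandwidths are $n+r-1$. The elimination in Example 2.3 now has Schur complement $\mathcal S(\lambda)$. ∎

## 4. Recovery of eigenvectors and lower bounds for the bandwidth

We now drop all assumptions on how $L(\lambda)$ depends on $P(\lambda)$. For $0\le s\le n$ define
$$f(s):=s+\tfrac12\Big(m(n-s)-\sqrt{(n-s)\big(m^2(n-s)+8s\big)}\Big).$$
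The geometric mean of two nonnegative affine functions is concave, so $f$ is convex. Also $f(0)=0$ and $f(s)\ge(1-2/m)s\ge0$, so $f$ is nondecreasing. We have $2f(n/2)=\gamma_mn$ and $2f(n/3)=\theta_mn$, where
$$\gamma_m=\tfrac12\big(m+2-\sqrt{m^2+8}\big),\qquad\theta_m=\tfrac23\big(m+1-\sqrt{m^2+4}\big).$$
Both constants are positive for $m\ge2$. They tend to $1$ and $2/3$, respectively.

For a regular $n\times n$ polynomial $Q(x)$, let $r_Q(j)$ be the least normal rank of $X^TQ(x)^{-1}Y$ over all constant $X,Y\in\mathbb C^{n\times j}$ of rank $j$. Put $r_Q(0)=0$. The following lemma is proved in Appendix A.

**Lemma 4.1.** There is a polynomial $Q(x)=\sum_{j=0}^mx^jQ_j$ with the following properties.

(a) $Q_m$ is nonsingular and $Q$ has $mn$ distinct eigenvalues $x_i$. Any $n$ of the corresponding right eigenvectors $u_i$ are independent.

(b) $r_Q(j)\ge f(j)$ for $0\le j\le n$. If $m\ge2n-2$, then $r_Q(j)=j$.

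The coefficients may be chosen real, or they may be chosen Hermitian.

Fix such a $Q$, put $\mu=1/2$, and for $t>0$ define
$$P_t(\lambda):=t^mQ\Big(\frac{\lambda-\mu}t\Big)=\sum_{j=0}^mt^{m-j}(\lambda-\mu)^jQ_j.\tag{4.1}$$
The eigenvalues $\mu+tx_i$ cluster at $\mu$ as $t\to0$. Since $P_t\to(\lambda-\frac12)^mQ_m$, the norms of all monomial coefficients of $P_t$ stay bounded above and away from zero.

**Proposition 4.2.** Fix $K$. Let $t_\nu\to0$, and let $L_\nu$ be a $K$-stable linearization of $P_{t_\nu}$, of any size $N_\nu$, with $\|L_\nu\|=1$.

(a) $L_\nu(\mu)$ has at most $n$ singular values in $[0,1/K]$.

(b) After passing to a subsequence, there are $Z_\nu,W_\nu\in\mathbb C^{N_\nu\times n}$ with orthonormal columns, and fixed nonsingular matrices $M_1,M_2$, such that
$$\big\|t_\nu^mL_\nu(\mu+t_\nu x)^{-1}-Z_\nu M_1Q(x)^{-1}M_2W_\nu^*\big\|\to0\tag{4.2}$$
for every $x\notin\{x_1,\dots,x_{mn}\}$.

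*Proof.* We mostly omit the index $\nu$, and we pass to subsequences freely. The letter $c$ denotes constants independent of $\nu$, and in particular of $N_\nu$. By Definition 2.1,
$$\|L(\mu)z\|>\|z\|/K\qquad\text{for all nonzero }z\in\ker\Gamma.\tag{4.3}$$
The kernel has codimension at most $n$, so (a) follows.

*Step 1: reduction to size $n$.* Take a singular value decomposition of $L(\mu)$ with unitary factors $[W\ W']$ and $[Z\ Z']$, where $W$ and $Z$ belong to the $n$ smallest singular values. Write
$$[W\ W']^*L(\lambda)[Z\ Z']=\begin{bmatrix}L_{11}&L_{12}\\L_{21}&L_{22}\end{bmatrix}.$$
Let $\Delta$ be the disc $|\lambda-\mu|\le1/(2K)$, which lies in the closed unit disc. By (a), on $\Delta$ we have
$$\|L_{22}(\lambda)^{-1}\|\le2K,\qquad\|L_{12}(\lambda)\|,\ \|L_{21}(\lambda)\|\le|\lambda-\mu|.$$
Thus $S:=L_{11}-L_{12}L_{22}^{-1}L_{21}$ is holomorphic on $\Delta$, with $\|S(\lambda)\|\le3$. Away from the eigenvalues,
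$$L^{-1}=(Z-Z'L_{22}^{-1}L_{21})\,S^{-1}\,(W^*-L_{12}L_{22}^{-1}W'^*)+Z'L_{22}^{-1}W'^*.\tag{4.4}$$

*Step 2: a polynomial limit.* Apply Definition 2.1 to a singular vector for $\sigma_{\min}(L(\lambda))$. This gives
$$\sigma_{\min}(P_t(\lambda))\le(m+1)K\|P_t\|\,\sigma_{\min}(L(\lambda)),\qquad|\lambda|\le1;$$
if $\sigma_{\min}(L(\lambda))>1/K$, the inequality is immediate. Put $R_\nu(x):=t^{-m}S(\mu+tx)$. Since $S^{-1}=Z^*L^{-1}W$, we obtain
$$\sigma_{\min}(Q(x))\le c\,\sigma_{\min}(R_\nu(x)),\qquad|x|\le1/(2Kt).\tag{4.5}$$

The function $\det S$ vanishes at the simple zeros $\mu+tx_i$ of $\det P_t$. So $\det S/\det P_t$ is holomorphic on $\Delta$. It is uniformly bounded on the boundary for small $t$, and the maximum principle gives $|\det R_\nu(x)|\le c|\det Q(x)|$. Together with (4.5), this yields
$$\|R_\nu(x)\|\le|\det R_\nu(x)|\,\|R_\nu(x)^{-1}\|^{n-1}\le c|x|^{mn-m(n-1)}=c|x|^m$$
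for $c_0\le|x|\le1/(2Kt)$, where $c_0$ depends only on $Q$.

By the maximum principle and Montel's theorem, $R_\nu$ converges locally uniformly to an entire function $R$. The growth bound makes $R$ a polynomial of degree at most $m$. By (4.5), its coefficient of $x^m$ is nonsingular.

*Step 3: the recovery matrix.* We have $\|L(\mu)Z\|=t^m\|R_\nu(0)\|\le1/(2K)$ for large $\nu$. By (4.3), $\Gamma Z$ is nonsingular. Put $\Gamma_1:=(\Gamma Z)^{-1}\Gamma$.

For any $z$, the vector $z-Z\Gamma_1z$ lies in $\ker\Gamma$. Hence (4.3) gives
$$\|\Gamma_1z\|-\|z\|\le\|z-Z\Gamma_1z\|\le2K\|z\|+\tfrac12\|\Gamma_1z\|,$$
so $\|\Gamma_1\|\le4K+2$.

Let $v_{i,\nu}$ be a unit null vector of $R_\nu(x_i)$, with $v_{i,\nu}\to v_i$. Then $R(x_i)v_i=0$. At $\lambda=\mu+tx_i$, the vector
$$z_i=(Z-Z'L_{22}^{-1}L_{21})v_{i,\nu}=Zv_{i,\nu}+O(t)$$
is a null vector of $L$. By stability, $\Gamma z_i$ is a nonzero multiple of $u_i$. Therefore $(\Gamma Z)^{-1}u_i$ is a multiple of $\Gamma_1z_i$, and $\Gamma_1z_i\to v_i$.

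Let $M_1\ne0$ be a limit of $(\Gamma Z)^{-1}/\|(\Gamma Z)^{-1}\|$. Then
$$M_1u_i\in\operatorname{span}(v_i),\qquad i=1,\dots,mn.\tag{4.6}$$

*Step 4: identification of the limit.* Let $k\ge1$ be the rank of $M_1$. By Lemma 4.1(a), at most $n-k$ of the $u_i$ lie in $\ker M_1$.

Let the columns of $X$ form a basis of the range of $M_1$. Some $k\times k$ minor of $R(x)X$ is a nonzero polynomial of degree at most $mk$. It vanishes at $x_i$ whenever $v_i$ lies in that range. By (4.6), we get $mn\le(n-k)+mk$. Since $m\ge2$, this forces $k=n$.

Choose a nonsingular $M_2$ such that $M_2RM_1-Q$ has degree less than $m$. This polynomial annihilates $u_i$ at $x_i$ for every $i$. The $mn$ vectors $(u_i,x_iu_i,\dots,x_i^{m-1}u_i)$ are independent, being eigenvectors of a companion matrix for distinct eigenvalues. Hence $M_2RM_1=Q$, that is, $R^{-1}=M_1Q^{-1}M_2$.

Finally, evaluate (4.4) at $\mu+tx$ and multiply by $t^m$. This gives (4.2). ∎

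In the setting of Proposition 4.2, give column $i$ of $L_\nu$ the *weight* $\|e_i^TZ_\nu\|^2$, and give row $j$ the weight $\|e_j^TW_\nu\|^2$. Every line has weight at most 1, and the total weight is $2n$.

**Proposition 4.3.** Let $0<\omega\le n$. Suppose that the cuts $(I_\nu,J_\nu)$ have weights in $[\omega,2n-\omega]$. Then there are integers $0\le j_1,j_2\le n$ with $j_1+j_2\ge\omega$ such that, for infinitely many $\nu$,
$$\rho_{L_\nu}(I_\nu,J_\nu)\ge r_Q(j_1)+r_Q(j_2).$$

*Proof.* By taking complements, we may assume that the weights lie in $[\omega,n]$. Along a subsequence,
$$Z_\nu^*\Pi_{I_\nu}Z_\nu\to G,\qquad W_\nu^*\Pi_{J_\nu}W_\nu\to H,$$
where $0\preceq G,H\preceq I_n$. Put $a=\operatorname{tr}G$ and $b=\operatorname{tr}H$, so that $\omega\le a+b\le n$. Put $j_1=\lceil a\rceil$ and $j_2=\lceil b\rceil$.

The rank of a positive semidefinite contraction is at least its trace. Therefore $G$ and $I_n-H$ have rank at least $j_1$, while $I_n-G$ and $H$ have rank at least $j_2$. Put $F(x)=M_1Q(x)^{-1}M_2$. By the definition of $r_Q$, for all but finitely many $x$,
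$$\operatorname{rank}G^{1/2}F(x)(I_n-H)^{1/2}\ge r_Q(j_1),\qquad\operatorname{rank}(I_n-G)^{1/2}F(x)H^{1/2}\ge r_Q(j_2).$$

Fix such an $x$. By (4.2) and the polar decomposition, the $n$ largest singular values of
$$t_\nu^m\Pi_{I_\nu}L_\nu(\mu+t_\nu x)^{-1}\Pi_{J_\nu^c}\quad\text{and}\quad t_\nu^m\Pi_{I_\nu^c}L_\nu(\mu+t_\nu x)^{-1}\Pi_{J_\nu}$$
converge to the singular values of the two matrices above. So their ranks are eventually at least $r_Q(j_1)$ and $r_Q(j_2)$. Now apply Lemma 2.5(a). ∎

We can now prove the lower bounds.

**Theorem 4.4.** Let $m\ge2$ and $n\ge1$. Put $\beta=n$ if $m\ge2n-2$, and $\beta=\gamma_mn$ otherwise. For every $K\ge1$ there is $t_0>0$ such that, for $0<t<t_0$, every $K$-stable linearization $L(\lambda)$ of $P_t(\lambda)$, of any size, has the following properties.

(a) Every ordering of its lines has an initial segment of rank at least $\beta$.

(b) If $L(\lambda)$ is $(p,q)$-banded, then $p+q\ge\beta$.

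(c) Every cluster tree has a node of rank at least $\theta_mn$.

(d) Its graph has treewidth at least $\theta_mn-1$.

*Proof.* Suppose that one of the assertions fails along a sequence $t_\nu\to0$. Scale the pencils to norm one and apply Proposition 4.2.

(a) Each line has weight at most 1. So some initial segment has weight in $[n-\frac12,n+\frac12]$. Proposition 4.3 gives integers with $j_1+j_2\ge n$. By Lemma 4.1 and the convexity and monotonicity of $f$,
$$r_Q(j_1)+r_Q(j_2)\ge f(j_1)+f(j_2)\ge2f(n/2)=\gamma_mn.$$
If $m\ge2n-2$, the left side equals $j_1+j_2\ge n$. Thus (a) cannot fail along the sequence.

(b) For $p+q\ge1$, this follows from (a) and Lemma 2.5(b). If $L_\nu$ were diagonal, the $mn$ eigenvalues would be roots of distinct diagonal entries. Then $L_\nu(\mu)$ would have $mn>n$ singular values of size $O(t_\nu)$, contrary to Proposition 4.2(a).

(c) Start at the root and pass to the heavier child until the weight is at most $4n/3$. The node reached has weight at least $2n/3$. By Proposition 4.3 and convexity, its rank is at least $2f(n/3)=\theta_mn$ for infinitely many $\nu$.

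(d) We use the standard separator property of treewidth [17]. A vertex-weighted graph of treewidth $\tau$ has a set $\Sigma$ of at most $\tau+1$ vertices such that each component of its complement has at most half the total weight.

These components and the single vertices of $\Sigma$ partition the lines into pieces of weight at most $n$. Some union of pieces has weight in $[2n/3,4n/3]$: take one piece if it has weight at least $2n/3$, and otherwise add pieces until that weight is reached. Every nonzero entry crossing this cut lies on a line of $\Sigma$, so the cut has rank at most $\tau+1$. As in (c), $\tau+1\ge\theta_mn$ for infinitely many $\nu$. ∎

**Remark 4.5.** The polynomials $P_t$ may be taken real, or Hermitian. The theorem then applies to all their complex linearizations, whether or not these preserve the structure.

## 5. Backward stable linearizations with $p+q=n$

We build a banded pencil from factors that change one coordinate at a time.

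**Definition 5.1.** A *row step* is an $n\times n$ pencil that agrees with $I_n$ outside one row.

The next lemma is proved in Appendix B.

**Lemma 5.2.** Let $1\le p\le n$. Let $R(\lambda)$ be a $p\times n$ polynomial of degree at most $m$ and normal rank $p$, with $\|R\|\le1$. Then
$$R(\lambda)=U(\lambda)\,[\,I_p\ \ 0\,]\,E_s(\lambda)\cdots E_1(\lambda),$$
where $U$ is unimodular of degree at most $m$, the $E_j$ are row steps, and $s=O(mn^2)$. The norms of $U$ and of the $E_j$ are bounded in terms of $m$ and $n$ only. The same holds with $[\,0\ \ I_p\,]$ in place of $[\,I_p\ \ 0\,]$.

**Theorem 5.3.** There is a constant $K(m,n)$ with the following property. For all integers $p,q\ge0$ with $p+q=n$, every regular $n\times n$ polynomial of degree at most $m$ has a $(p,q)$-banded $K(m,n)$-stable linearization of size $O(mn^3)$. Its recovery matrix selects $n$ consecutive coordinates.

*Proof.* Scale so that $\|P\|=1$. Apply Lemma 5.2 to the first $p$ rows and to the last $q$ rows, omitting an empty group. This gives
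$$P=\begin{bmatrix}U&0\\0&U'\end{bmatrix}\widehat P,\qquad\widehat P=\begin{bmatrix}[\,I_p\ \ 0\,]E_s\cdots E_1\\ [\,0\ \ I_q\,]E'_{s'}\cdots E'_1\end{bmatrix}.\tag{5.1}$$

Let $E$ be a row step, and let $F$ be its strictly upper or its strictly lower triangular part. Then $FE=F$, so $(I_n-F)E=E-F$. Hence there are pencils with
$$D_jE_j=G_j,\qquad D_j'E_j'=G_j',$$
where $D_j$ is unit upper triangular, $G_j$ is lower triangular, $D_j'$ is unit lower triangular, and $G_j'$ is upper triangular.

Let $z=(y_{-s},\dots,y_0,\dots,y_{s'})$ with $y_j\in\mathbb C^n$. Define $L(\lambda)z$ by listing the following expressions in order:
$$\begin{array}{ll}
[\,I_p\ \ 0\,]\,y_{-s},&\\[2pt]
D_jy_{-j}-G_jy_{-j+1},&j=s,\dots,1,\\[2pt]
-G_j'y_{j-1}+D_j'y_j,&j=1,\dots,s',\\[2pt]
[\,0\ \ I_q\,]\,y_{s'}.&
\end{array}$$
This is a square pencil of size $N=n(s+s'+1)$.

Its first $p$ and last $q$ rows have only diagonal entries. Each middle block row consists of an upper triangular block followed by a lower triangular block. So row $p+k$, for $1\le k\le N-n$, is supported in columns $k,\dots,k+n$. Thus $L$ is $(p,q)$-banded.

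Let $D$ be the submatrix formed by the middle rows and all columns except those of $y_0$. It is the direct sum of a unit upper and a unit lower triangular matrix, so $\det D=1$. Setting the middle rows of $Lz$ to zero gives $y_{-j}=E_jy_{-j+1}$ and $y_j=E_j'y_{j-1}$. Hence the Schur complement of $D$ is $\widehat P$. By (5.1) and Lemma 2.2, $L$ is a $K(m,n)$-stable linearization with $\Gamma z=y_0$. ∎

Theorems 4.4 and 5.3 combine as follows.

**Theorem 5.4.** Let $m\ge2$. Call $(p,q)$ *admissible* if there is a $K$ such that every regular $n\times n$ polynomial of degree $m$ has a $(p,q)$-banded $K$-stable linearization of some size. Then
$$p+q\ge n\quad\Longrightarrow\quad(p,q)\text{ is admissible}\quad\Longrightarrow\quad p+q\ge\gamma_mn>\Big(1-\frac2m\Big)n.$$
If $m\ge2n-2$, then $(p,q)$ is admissible if and only if $p+q\ge n$.

**Example 5.5.** Take $p=q=1$. Regular $2\times2$ polynomials of any fixed degree have uniformly stable tridiagonal linearizations. No formula as in Corollary 3.3 produces tridiagonal linearizations for them. Uniformly stable tridiagonal linearizations do not exist, at any size, for $3\times3$ polynomials of degree $m\ge4$. Since $\gamma_2=2-\sqrt3$, they also do not exist for quadratic polynomials with $n\ge8$. ∎

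**Remark 5.6.** Theorem 5.3 establishes sharpness and is not proposed as an algorithm. Its construction uses eigenvalues of submatrices of $P(\lambda)$, and its constant may be large. The pencils are in general neither strong linearizations nor structure preserving. For $m<2n-2$, we have located the least admissible value of $p+q$ only between $\gamma_mn$ and $n$.

## Appendix A. Proof of Lemma 4.1

We show that each property holds on a nonempty Zariski open set of coefficients. This suffices, because real tuples and Hermitian tuples are both Zariski dense.

(a) Fix distinct numbers $x_1,\dots,x_{mn}$. The vectors $(u_i,x_iu_i,\dots,x_i^{m-1}u_i)$ are independent when each coordinate vector occurs $m$ times among the $u_i$. They are therefore independent for generic $u_i$, and we may also require any $n$ of the $u_i$ to be independent. The equations $Q(x_i)u_i=0$ then determine a monic $Q$ with property (a).

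The property persists under small perturbations of $Q$. It defines a constructible set by Chevalley's theorem. Hence it holds on a nonempty Zariski open set.

(b) We first show that, among $k\times k$ polynomials of degree at most $m$, those of normal rank $k-\delta$ form a set of codimension at least
$$\delta(mk+\delta).\tag{A.1}$$
This count is known [7]; we include a short proof. Put $r=k-\delta$. The case $r=0$ is clear.

For $r\ge1$, let $E$ be a minimal basis of the column space, with column degrees $d_1,\dots,d_r$. By the predictable degree property [12], the polynomial equals $EF$, where $F$ is polynomial and its row $i$ has degree at most $m-d_i$. No row of $F$ vanishes, so $0\le d_i\le m$. For fixed degrees, the pairs $(E,F)$ depend on $kr(m+2)$ parameters.

The unimodular matrices $V$ with $\deg V_{ij}\le d_j-d_i$ form a group of dimension
$$\sum_{i,j}\max(d_j-d_i+1,0)\ge r^2.$$
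It acts freely by $(E,F)\mapsto(EV,V^{-1}F)$ and preserves the product. So the codimension is at least
$$k^2(m+1)-kr(m+2)+r^2=\delta(mk+\delta).$$

Now let $0<j<n$ and $k=n-j$; the cases $j=0$ and $j=n$ are immediate. By the nullity theorem [10], the leading $j\times j$ block of a nonsingular matrix has the same nullity as the trailing $k\times k$ block of its inverse. Complete $X$ and $Y$ to nonsingular constant matrices and apply this over $\mathbb C(x)$. It follows that $X^TQ^{-1}Y$ has the same nullity $\delta$ as $Y'^TQX'$, for some constant $X',Y'\in\mathbb C^{n\times k}$ of rank $k$.

For fixed $X',Y'$, the linear map $Q\mapsto Y'^TQX'$ is onto. The nullity depends only on the ranges of $X'$ and $Y'$, and these pairs of subspaces form a variety of dimension $2kj$. By (A.1), for $Q$ outside a proper algebraic set, every nullity that occurs satisfies
$$\delta(mk+\delta)\le2kj.$$
Solving this inequality gives $j-\delta\ge f(j)$. If $\delta\ge1$, it also gives $m<2j\le2n-2$. Hence $\delta=0$ when $m\ge2n-2$. ∎

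## Appendix B. Proof of Lemma 5.2

Here "bounded" means bounded in terms of $m$ and $n$. For scalar polynomials of degree at most $d$, compactness gives a constant $c_d$ with
$$\|g\|\,\|h\|\le c_d\|gh\|.\tag{B.1}$$

Write $R=[\,R_1\ R_2\,]\Omega$, where $\Omega$ is a permutation matrix chosen so that $\det R_1$ has the largest norm among the $p\times p$ minors of $R$. In particular, $\det R_1\not\equiv0$.

Suppose that $\det R_1$ has a root $\zeta$. Choose a unitary $V$ whose first column is a null vector of $R_1(\zeta)$. The first column of $R_1V$ is divisible by $\varphi=(\lambda-\zeta)/\max(1,|\zeta|)$, which has norm one. Hence
$$R_1=R_1'\operatorname{diag}(\varphi,1,\dots,1)V^*.$$
The polynomial $R_1'$ has degree at most $m$, and its norm is bounded by (B.1). The degree of its determinant is one less than that of $\det R_1$.

After at most $mp$ such steps we obtain $R_1=U\Psi$. Here $U$ is unimodular, bounded and of degree at most $m$, and $\Psi$ is the product of the unitary and diagonal factors removed.

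Put $F:=U^{-1}R_2$. This is a polynomial $\sum_{j=0}^d\lambda^jF_j$ with $d\le mp$, and
$$(\det R_1)F=\Psi\operatorname{adj}(R_1)R_2.$$
By Cramer's rule, the entries of $\operatorname{adj}(R_1)R_2$ are $p\times p$ minors of $R$, up to sign. The choice of $R_1$ and (B.1) therefore show that $F$ is bounded, even though $U^{-1}$ need not be. Now
$$R=U[\,\Psi\ \ F\,]\Omega=U[\,I_p\ \ 0\,]H_d\cdots H_0\operatorname{diag}(\Psi,I_{n-p})\,\Omega,\qquad H_j=\begin{bmatrix}I_p&F_j\\0&\lambda I_{n-p}\end{bmatrix}.$$
The factors $H_j$ are omitted when $p=n$.

It remains to split these $O(mn)$ factors into row steps.

- A triangular pencil is the product of the $n$ row steps formed from its rows. They are applied from the top in the upper triangular case, and from the bottom in the lower triangular case.
- A transposition of coordinates is the product of the three row steps $a\leftarrow a+b$, $b\leftarrow a-b$, $a\leftarrow a-b$.
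- By Gaussian elimination with partial pivoting, a unitary matrix is a product of a permutation matrix and two triangular matrices with entries of modulus at most $2^{n-1}$.

So each factor is a product of $O(n)$ bounded row steps. One more permutation replaces $[\,I_p\ \ 0\,]$ by $[\,0\ \ I_p\,]$. ∎
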